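# Sharp Limits for Re-scaled Convex Shrinkage Estimators in Sparse Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex penalties make high-dimensional variable selection feasible, but they bias the estimates. An inexpensive remedy is to multiply the penalized estimate by a scalar. We determine how much this can achieve.

Our main results concern the linear model with independent standard Gaussian covariates, Gaussian errors and a fixed signal-to-noise ratio. There are $s$ nonzero coefficients among $p$, with $s\to\infty$, $s/p\to0$ and $n$ of order $s\log(p/s)$. We consider all nondegenerate convex programs that use the design only through the fitted values, followed by an arbitrary re-scaling. For a random support and any limiting distribution of the coefficient sizes, we find the smallest attainable error, except at countably many limiting sample-size ratios. Least squares with the reverse Huber penalty attains it.

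The worst-case error has a sharp threshold at $n=2(\sigma^2+\|\beta\|^2)\log(p/s)/\beta_{\min}^2$. Below the threshold, it is of order $s\log(p/s)/n$ for every such procedure. Above it, the re-scaled estimator attains the oracle rate $s/n$, with an explicit constant that is optimal in this class when $s/\log(p/s)\to\infty$. For varying-coefficient models with a fixed basis, Gaussian covariates of known covariance and sufficiently strong signals, we also give a convex structured penalty whose re-scaled solution has the oracle property.

**Keywords**

Convex regularization; High-dimensional data; Oracle property; Phase transition; Re-scaling; Shrinkage bias

## 1 Introduction

Regression models in genomics often have thousands of candidate predictors, whose effects may change over a time course. Convex penalties are attractive for such models because the fit can be computed reliably. However, a penalty strong enough to exclude the irrelevant predictors also shrinks the relevant effects. The resulting bias can be much larger than the sampling error.

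Consider the linear varying-coefficient (LVC) model

$$y_i(t_k)=\sum_{g=1}^p x_{ig}\beta_g(t_k)+\varepsilon_{ik},\qquad i=1,\dots,n,\quad k=1,\dots,K,\tag{1}$$

with independent $N(0,\sigma^2)$ errors and $s$ nonzero coefficient functions. Ordinary linear regression is the case $K=1$. Daye, Xie and Li (2012) proposed the sparse structured shrinkage (SSS) estimator for LVC models. It combines a group lasso penalty with a quadratic graph penalty and then multiplies the solution by a scalar $c$. They offered this re-scaling as a convex substitute for non-convex bias correction, supported it by simulation, and left its theory open. Re-scaling is also used by Zou and Hastie (2005) and Witten and Tibshirani (2009). Hagiwara (2018) gives an unbiased risk estimate for a re-scaled lasso.

The possible gain is a logarithmic factor. With independent Gaussian covariates and $n\gg s\log(p/s)$, the minimax squared error over $s$-sparse vectors is asymptotically $2\sigma^2s\log(p/s)/n$, and a convex method attains it (Su and Candès, 2016). When the nonzero coefficients are large enough, non-convex methods attain the oracle order $\sigma^2s/n$ (Fan and Li, 2001; Zhang, 2010; Ndaoud, 2020).

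Two results describe the limits of convex penalties. Bellec (2018) proved lower bounds for convex penalized least squares that persist for large signals. Celentano and Montanari (2022) obtained generally tight lower bounds over convex penalties, for the least squares loss with $n$ proportional to $p$, under a technical condition on the penalty. Neither determines what a re-scaled estimator can achieve in a sparse model.

In this paper we answer that question for linear regression with independent Gaussian covariates, a fixed signal-to-noise ratio and $n$ of order $s\log(p/s)$. The lower bounds allow any convex loss and any convex penalty, provided that the design enters only through the fitted values. The loss need not be a function of the residuals, and no smoothness, separability or symmetry is assumed. The scalar may be chosen with knowledge of the true coefficients.

For a random support, we show that one two-parameter family is asymptotically optimal in this whole class, whatever the distribution of the coefficient sizes. We then find the sample size at which re-scaling removes the logarithmic factor. When $s\gg\log(p/s)$, we also find the exact efficiency beyond that point.

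The optimal penalty is itself not new. It is the reverse Huber function of Owen (2007), which equals the minimax concave penalty (MCP) plus a ridge term; see also Dong, Chen and Linderoth (2015). Pilanci, Wainwright and El Ghaoui (2015) derived it as a relaxation of best subset selection with a ridge penalty. They gave a sufficient condition for the relaxation to be exact, which has the same form as our threshold but an unspecified constant. Huang et al. (2011) combined MCP with a Laplacian penalty and showed that the result equals an oracle shrinkage estimator. Our contribution is the exact error after re-scaling and the matching lower bounds.

Section 2 defines the estimator. Section 3 states the theoretical results, and Section 4 illustrates them. Section 5 discusses their scope. The proofs are in the Appendix.

## 2 A Re-scaled Shrinkage Estimator for the LVC Model

### 2.1 Basis function expansion

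We assume that each $\beta_g(t)$ lies in the span of $d$ fixed basis functions, orthonormalized over the sampled time points. Projecting the responses on this basis turns (1) into

$$y=X\beta+\varepsilon.\tag{2}$$

Here $X$ is $n\times p$, the coefficient matrix $\beta$ is $p\times d$ with rows $\beta_g$, and $\varepsilon$ has independent $N(0,\sigma^2)$ entries, independent of $X$. We write $S=\{g:\beta_g\ne0\}$ and $\beta_{\min}=\min_{g\in S}\|\beta_g\|$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm.

### 2.2 The estimator and its computation

Let $\Sigma$ be the covariance matrix of the covariates, and let $\varphi>0$ satisfy $\Sigma\succeq\varphi I$. Define

$$\hat\beta\in\arg\min_b\Big\{\frac1{2n}\|y-Xb\|^2+\sum_{g=1}^p\int_0^{\|b_g\|}\max(\lambda_1,\varphi\lambda_2x)\,dx+\frac{\lambda_2}2\operatorname{tr}\,b^T(\Sigma-\varphi I)b\Big\}.\tag{3}$$

The re-scaled estimator is $c\hat\beta$. As in the SSS estimator, there is a sparsity penalty and a quadratic structural penalty, and both are convex.

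On matrices whose nonzero rows are all large, the total penalty equals $(\lambda_2/2)\operatorname{tr}b^T\Sigma b$ plus a constant for each nonzero row. In the population, this shrinks all coefficients by the same factor $1+\lambda_2$. A scalar can undo such a bias.

When $d=1$, $\Sigma=I$ and $\varphi=1$, the penalty is the reverse Huber penalty. Its thresholding rule is

$$\eta_{\lambda_1,\lambda_2}(x)=\operatorname{sign}(x)\min\Big\{(|x|-\lambda_1)_+,\ \frac{|x|}{1+\lambda_2}\Big\}.\tag{4}$$

The choice $\lambda_2=0$ gives the lasso. In general, (3) can be solved by proximal gradient descent, each step applying a rule of the form (4) to the row norms.

## 3 Theoretical Properties

We first show that re-scaling can give the oracle property. We then determine its exact limits in linear regression.

### 3.1 Model selection consistency and the oracle property

We use the following conditions.

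**A1** The rows of $X$ are independent $N(0,\Sigma)$, where $\Sigma$ is known, $\Sigma_{gg}\le1$ and $\Sigma\succeq\varphi I$. The quantities $d,\sigma,\varphi$ are fixed, and $n,p\to\infty$.

**A2** $(\sigma^2+\|\Sigma^{1/2}\beta\|^2)\log p/(n\beta_{\min}^2)\to0$.

Let $\hat\beta^{\rm or}$ denote the least squares estimator that uses only the covariates in $S$.

**Theorem 3.1.** *Assume A1 and A2. Take $\lambda_1=2\sigma\sqrt{\log p/n}$, $\lambda_2=4\lambda_1/(\varphi\beta_{\min})$ and $c=1+\lambda_2$. With probability tending to one, $\hat\beta$ is unique and its nonzero rows are exactly those in $S$. Moreover,*

$$\|\Sigma^{1/2}(c\hat\beta-\hat\beta^{\rm or})\|^2=o_P(s/n).$$

The selection theorem for the SSS estimator takes $p$ fixed and requires an irrepresentable condition. Theorem 3.1 needs neither, although it uses knowledge of $\Sigma$.

### 3.2 Estimation error when p is larger than n

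In the rest of Section 3, we take $d=1$ and $\varphi=1$, and $X$ has independent $N(0,1)$ entries. Put $L=2\log(p/s)$. The function $\eta=\eta_{\lambda_1,\lambda_2}$ acts on vectors coordinatewise.

**Theorem 3.2.** *Let $s\to\infty$, $s/p\to0$ and $s/n\to0$, and let $\beta$ vanish outside a set $S$ of size $s$. Define*

$$\tau^2=\frac{\sigma^2+\|\beta-\eta(\beta)\|^2}{n},$$

*and suppose that $\limsup L\tau^2/\lambda_1^2<1$. There is a vector $Z$, standard normal on $S$ and zero elsewhere, such that every minimizer in (3) satisfies*

$$\|\hat\beta-\eta(\beta+\tau Z)\|=o_P(\tau\sqrt s).$$

The formula for $\tau$ shows the price of re-scaling. Large coefficients must be shrunk in proportion to their size, and the part removed from the fit acts as additional noise.

### 3.3 Optimality among convex programs

A *convex program* is a Borel function $Q(u,b;y)$, with values in $(-\infty,\infty]$, that is convex in $(u,b)\in\mathbb R^n\times\mathbb R^p$ for each $y$. A *solution* is any minimizer of

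$$b\mapsto Q(Xb,b;y)$$

whose value is finite and exceeds $\inf_{u,b}Q(u,b;y)$.

The last requirement excludes degenerate programs such as $Q\equiv0$, for which every vector is a minimizer. For a loss plus a penalty, it says that the two are not both at their unconstrained minima. It holds for (3) whenever $y\ne0$ and $\lambda_1>0$.

The class includes all objectives $\sum_i\ell(y_i,x_i^Tb)+P(b)$ with $\ell(y_i,\cdot)$ and $P$ convex, and their constrained versions. The function $Q$ may not depend on $X$ or on the positions of the nonzero coefficients. We measure the error after the best re-scaling,

$$\operatorname{Err}(b)=\min_{c\in\mathbb R}\|cb-\beta\|^2 .$$

The asymptotic setting is as follows.

**B1** The noise level $\sigma>0$ is fixed, $s\to\infty$, $p/s\to\infty$, and $n/(sL)\to\delta\in(0,\infty)$.

**B2** The vector $\beta$ has $s$ nonzero entries, with non-random values and uniformly random positions. The empirical distribution of $\sqrt s|\beta_j|$ over the support converges, together with its second moment, to that of a random variable $B>0$ with $EB^2<\infty$.

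Under B2 the program may know the nonzero values. Define

$$R(\delta)=\inf\Big\{E\big(c\,\eta_{\theta,\lambda_2}(B)-B\big)^2:\ c\ge0,\ \theta>0,\ \lambda_2\ge0,\ \ \sigma^2+E\big(B-\eta_{\theta,\lambda_2}(B)\big)^2<\delta\theta^2\Big\}.\tag{5}$$

**Theorem 3.3.** *Assume B1 and B2, and let $\zeta>0$.*

*(a) There are constants $\theta,\lambda_2,c$ such that the estimator (3) with $\lambda_1=\theta/\sqrt s$ satisfies $P\{\|c\hat\beta-\beta\|^2\le R(\delta)+\zeta\}\to1$.*

*(b) For every $\delta'>\delta$ there is $c_0>0$ such that, for all large $n$ and every convex program,*

$$P\{\text{some solution } b \text{ has } \operatorname{Err}(b)\le R(\delta')-\zeta\}\le e^{-c_0s}.$$

The function $R$ is nonincreasing, so the two bounds agree at all but countably many $\delta$. By a union bound, the lower bound also holds for any data-driven choice among $e^{o(s)}$ programs. This covers cross-validation over a prespecified grid of that size.

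### 3.4 The threshold for the oracle rate

For fixed $0<a<H$, let

$$\Theta=\{\beta:\ \|\beta\|_0\le s,\ \ \beta_{\min}\ge a/\sqrt s,\ \ \|\beta\|\le H\},\qquad \delta_*=\frac{\sigma^2+H^2}{a^2}.$$

**Theorem 3.4.** *Assume B1.*

*(a) Suppose $\delta<\delta_*$. There is $c_0>0$ such that, for every sequence of convex programs, some sequence $\beta\in\Theta$ satisfies*

$$P\{\text{some solution } b \text{ has } \operatorname{Err}(b)\le c_0\,s\log(p/s)/n\}\to0 .$$

*(b) Suppose $\delta>\delta_*$, and put*

$$v_*^2=\frac{\sigma^2}{1-H^2/(\delta a^2)}.$$

*For every $\zeta>0$ there are constants $\theta,\lambda_2$ such that, with $\lambda_1=\theta/\sqrt s$ and $c=1+\lambda_2$,*

$$\sup_{\beta\in\Theta}P\{\|c\hat\beta-\beta\|^2>(1+\zeta)v_*^2s/n\}\to0 .$$

*(c) Suppose $\delta>\delta_*$ and $s/\log(p/s)\to\infty$. For every $\zeta\in(0,1)$ and every sequence of convex programs, some sequence $\beta\in\Theta$ satisfies*

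$$P\{\text{some solution } b \text{ has } \operatorname{Err}(b)\le(1-\zeta)v_*^2s/n\}\to0 .$$

Under B1, $s\log(p/s)/n$ is bounded away from zero, whereas $s/n\to0$. Thus $\delta_*$ separates inconsistency from consistency at the oracle rate. Under the condition in (c), the best efficiency relative to the oracle jumps at $\delta_*$ from zero to $\sigma^2/(\sigma^2+H^2)$. It equals $1-H^2/(\delta a^2)$ thereafter.

The threshold has a simple interpretation. When $\|\beta\|=H$, the marginal statistic $x_j^Ty/n$ has mean $\beta_j$ and variance about $(\sigma^2+H^2)/n$. Hence $\delta>\delta_*$ says that the smallest coefficient exceeds the $s$th largest null statistic. Re-scaling can remove the logarithmic factor exactly when marginal screening already separates most relevant variables from the noise.

## 4 Examples

### 4.1 Re-scaling the lasso

With $d=1$ and no graph penalty, the SSS estimator is a re-scaled lasso. Suppose that $B>\theta$ almost surely and $\sigma^2+\theta^2<\delta\theta^2$. Theorem 3.2 with $\lambda_2=0$ gives, in probability,

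$$\|\hat\beta-\beta\|^2\to\theta^2,\qquad \operatorname{Err}(\hat\beta)\to\theta^2\,\frac{\operatorname{Var}(B)}{E(B-\theta)^2}.$$

Re-scaling helps most when the effects have similar sizes. For these tuning parameters, it removes the leading bias only when $B$ is constant.

### 4.2 Effects of sample size

Let $\sigma=1$, and let $B$ equal 1 or 3 with equal probabilities, so that $\delta_*=6$. Table 1 gives the limiting errors.

**Table 1.** Limiting squared errors. The lasso entries are infima over the values of $\theta$ allowed in (5).

| | $\delta=5$ | $\delta=10$ |
|---|---|---|
| Lasso | 1/4 | 1/9 |
| Re-scaled lasso | 1/13 | 1/34 |
| $R(\delta)$ | 36/569 | 0 |

To obtain $R(5)$, write $\eta(1)=1-\theta$ and $\eta(3)=3-x$. The constraint in (5) becomes $x^2<9\theta^2-2$. The ratio $\eta(3)/\eta(1)$ comes closest to 3 at $\theta=11/18$ and $x=7/6$, where it equals $33/7$. For $\delta=10$, Theorem 3.4(b) gives an error of about $2s/n$, twice that of the oracle.

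### 4.3 Two convex fits can beat one

Suppose $1+\sigma^2/a^2<\delta<\delta_*$. Choose $\theta_1<\theta_2<a$ with $\sigma^2+\theta_1^2<\delta\theta_1^2$, and let $\hat\beta^{(1)},\hat\beta^{(2)}$ be the corresponding lasso estimates. By Theorem 3.2, uniformly over $\Theta$,

$$\Big\|\frac{\theta_2\hat\beta^{(1)}-\theta_1\hat\beta^{(2)}}{\theta_2-\theta_1}-\beta\Big\|^2=O_P(s/n).$$

In this range the oracle rate is therefore attainable in polynomial time. Theorem 3.4(a) identifies a limitation of a single re-scaled convex fit.

## 5 Discussions and Extensions

We have shown that one convex fit and one scalar can attain the oracle rate, and we have found the sample size that this requires. Two practical conclusions follow. The lasso penalty should be replaced by one that shrinks large coefficients proportionally. Once this is done, no other convex loss or penalty improves the limiting error in the setting of Theorem 3.3.

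The lower bounds are proved for $d=1$, independent Gaussian covariates and $n$ of order $s\log(p/s)$. They allow graph penalties, but the support is random or least favorable, so the graph carries no information about it. They do not cover penalties built from $X$, such as that of Selesnick (2017). The upper bounds use tuning parameters that depend on the signal class. Sharp limits for correlated covariates, for $d>1$ and at $\delta=\delta_*$ remain open.

## Appendix

The upper bounds start from the problem restricted to $S$, as in Wainwright (2009). The lower bounds use Gordon's comparison inequality, as do Celentano and Montanari (2022). We apply it to the cone generated by a level set of $Q$, which removes both the scale and the form of the loss. We then compare the resulting inequalities for two coupled coefficient vectors.

### A.1 Proof of Theorem 3.1

Put $H=\|\Sigma^{1/2}\beta\|$. Condition A2 gives $\lambda_2\to0$ and $\lambda_2H\to0$. Since $H^2\ge\varphi s\beta_{\min}^2$, it also gives $s/n\to0$. Let $\Sigma_S$ be the $S\times S$ block of $\Sigma$, and let $\tilde b$ vanish outside $S$, with

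$$\tilde b_S=(X_S^TX_S/n+\lambda_2\Sigma_S)^{-1}X_S^Ty/n .$$

Write $W=X_S\Sigma_S^{-1/2}$, $G=W^TW/n$ and $M=(G+\lambda_2I)^{-1}(G-I)$. Then $\|M\|_{\rm op}=O_P(\sqrt{s/n})$, and

$$\Sigma_S^{1/2}(c\tilde b_S-\hat\beta^{\rm or}_S)=\lambda_2M\Sigma_S^{1/2}\hat\beta_S^{\rm or},$$

$$c\tilde b_S-\beta_S=\lambda_2\Sigma_S^{-1/2}M\Sigma_S^{1/2}\beta_S+c\,\Sigma_S^{-1/2}(G+\lambda_2I)^{-1}W^T\varepsilon/n .\tag{6}$$

The first identity gives the asserted error bound for $\tilde b$. It remains to show that $\tilde b$ is the unique minimizer and has support $S$.

The law of $M$ is invariant under orthogonal conjugation. For a fixed vector $x$, we can therefore write $Mx=\alpha x+x'$, where $|\alpha|\le\|M\|_{\rm op}$, $\|x'\|\le\|M\|_{\rm op}\|x\|$, and the direction of $x'$ is uniform in $x^\perp$. Apply this to each column of $\Sigma_S^{1/2}\beta_S$. Uniformly in $g\in S$, row $g$ of the first term in (6) has norm at most

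$$o_P(1)\|\beta_g\|+O_P\big(\lambda_2H\sqrt{\log(2s)/n}\big).$$

Given $X$, the second term is Gaussian with entrywise variances $O_P(1/n)$. Since $\sqrt{\log(2s)/n}=o(\beta_{\min})$, with probability tending to one

$$\|\tilde b_g\|\ge\beta_{\min}/4=\lambda_1/(\varphi\lambda_2)\quad\text{for all } g\in S.$$

On this event $\tilde b$ satisfies the optimality conditions of (3) on $S$.

For $g\notin S$, write $x_g=X_S\Sigma_S^{-1}\Sigma_{Sg}+\tilde x_g$. The vector $\tilde x_g$ is independent of $(X_S,\varepsilon)$ and has independent normal entries of variance at most one. The residual $\tilde r=y-X\tilde b$ satisfies $X_S^T\tilde r/n=\lambda_2\Sigma_S\tilde b_S$, so

$$x_g^T\tilde r/n-\lambda_2\Sigma_{gS}\tilde b_S=\tilde x_g^T\tilde r/n .$$

By (6), $\|\Sigma^{1/2}(\tilde b-\beta)\|=o_P(1)$, whence $\|\tilde r\|_{\rm op}=\sigma\sqrt n\,(1+o_P(1))$. It follows that

$$\max_{g\notin S}\|\tilde x_g^T\tilde r/n\|\le(1+o_P(1))\,\sigma\sqrt{2\log p/n}<\lambda_1$$

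with probability tending to one. Thus $\tilde b$ is a minimizer. The strict inequality forces every minimizer to vanish outside $S$, and $X_S$ has full column rank, so the minimizer is unique. ∎

### A.2 Proof of Theorem 3.2

Let $\tilde b$ minimize (3) over vectors supported on $S$. Put

$$\mu=\beta_S-\eta(\beta_S),\quad v^2=n\tau^2,\quad r=\varepsilon+X_S\mu,\quad \xi=X_S^Tr/n-\mu,\quad G=X_S^TX_S/n .$$

The optimality condition on $S$ is

$$\tilde b_S=\eta\big(\beta_S+\xi+(I-G)(\tilde b_S-\eta(\beta_S))\big).$$

The entries of $r$ are independent $N(0,v^2)$. Conditioning on $r$ gives

$$X_S^Tr=\mu\|r\|^2/v^2+\|r\|(I-\mu\mu^T/v^2)^{1/2}Z_S$$

with $Z_S$ standard normal. Hence $\|\xi-\tau Z_S\|=O_P(\tau)$. The function $\eta$ is 1-Lipschitz and $\|I-G\|_{\rm op}=o_P(1)$. We obtain first $\|\tilde b-\eta(\beta)\|=O_P(\tau\sqrt s)$, and then

$$\|\tilde b-\eta(\beta+\tau Z)\|=o_P(\tau\sqrt s).$$

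In particular, $\tilde r=y-X\tilde b$ satisfies $\|\tilde r\|/n=\tau(1+o_P(1))$.

Choose a constant $\kappa<1$ with $\limsup L\tau^2/(\kappa\lambda_1)^2<1$. For $j\notin S$, set $e_j=(|x_j^T\tilde r|/n-\kappa\lambda_1)_+$. These columns are independent of $\tilde r$, and a standard normal variable $N$ satisfies $E(|N|-x)_+^2\le e^{-x^2/2}$. Therefore, for some $c_0>0$,

$$\|e\|^2=O_P\big(\tau^2p(s/p)^{1+c_0}\big)=o_P(\tau^2s).$$

Let $\Delta=\hat\beta-\tilde b$. Comparing the objective at $\hat\beta$ and $\tilde b$, and using convexity of the penalty on $S$, gives

$$\frac{\|X\Delta\|^2}{2n}+(1-\kappa)\lambda_1\|\Delta_{S^c}\|_1\le\|e\|\,\|\Delta\|.\tag{7}$$

Since $\lambda_1\ge\tau\sqrt L$ for large $n$, with probability tending to one $\Delta$ lies in the cone $\{\|\Delta_{S^c}\|_1\le\sqrt{s/L}\,\|\Delta\|\}$.

Split the entries of a Gaussian vector outside $S$ at the level $\sqrt L$. This shows that the unit vectors of the cone have Gaussian width at most

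$$\sqrt s+\sqrt L\sqrt{s/L}+(pe^{-L/2})^{1/2}=3\sqrt s .$$

By Gordon (1988), the infimum of $\|X\Delta\|$ over a set of unit vectors is at least $\sqrt n$ minus its width minus $O_P(1)$. Hence $\|X\Delta\|^2\ge n\|\Delta\|^2/2$ on the cone with probability tending to one. Now (7) gives $\|\Delta\|\le4\|e\|$. ∎

### A.3 A comparison lemma

In the lower bounds, $\|\beta\|$ is non-random. We change units so that $\sigma^2+\|\beta\|^2=1$. Then $\sigma$ stays bounded away from zero, and $y\sim N(0,I_n)$ is independent of $\beta$. Given $(y,\beta)$,

$$X=y\beta^T+WD_\beta,\qquad D_\beta=(I-\beta\beta^T)^{1/2},$$

where $W$ has independent standard normal entries.

We use the following inequality of Gordon (1985, 1988); see also Thrampoulidis, Oymak and Hassibi (2015). Let $w\in\mathbb R^n$ and $z\in\mathbb R^p$ be independent standard normal vectors. Let $x_i\in\mathbb R^p$, $g_j\in\mathbb R^n$ and $\psi_{ij}\in\mathbb R$ depend continuously on indices in compact sets. Then

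$$P\Big\{\min_i\max_j\,(g_j^TWx_i+\psi_{ij})\le0\Big\}\le2P\Big\{\min_i\max_j\,(\|x_i\|g_j^Tw-\|g_j\|z^Tx_i+\psi_{ij})\le0\Big\}.$$

Fix $(y,\beta)$ and a set $\mathcal K$ of pairs $(u,b)$ with $\|b\|=1$. Define

$$F(g,u,b)=g^T\big(\|D_\beta b\|w+\langle\beta,b\rangle y-u\big)-z^TD_\beta b,$$

$$F^+(\mathcal K)=\inf_{\mathcal K}\max_{\|g\|=1}F,\qquad F^-(\mathcal K)=\max_{\|g\|=1}\inf_{\mathcal K}F .$$

Applying Gordon's inequality to $W$ and to $-W^T$ gives

$$P\{Xb=u\text{ for some }(u,b)\in\mathcal K\}\le2P\{F^+(\mathcal K)\le0\},\tag{8}$$

$$P\{\text{some unit } g \text{ has } g^T(Xb-u)\ge0\text{ on }\mathcal K\}\le2P\{F^-(\mathcal K)\ge0\}.\tag{9}$$

For noncompact $\mathcal K$, exhaust its closure by compact sets. In (9) the limit is justified by compactness of the unit sphere. When finite, both $F^+$ and $F^-$ are $\sqrt2$-Lipschitz in $(w,z)$.

Fix a sequence $\omega\to\infty$ with $\omega\le s$, so that $\omega/n\to0$. An event is *negligible* if its probability is at most $e^{-c_0\omega}$ for some $c_0>0$ and all large $n$. It is *substantial* if its probability is at least $e^{-o(\omega)}$. An event that is not negligible is substantial along a subsequence. Removing finitely many negligible events from a substantial event leaves it substantial.

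Let $\beta=\beta(\vartheta)$ be a function of a random element $\vartheta$, independent of $z$. A fixed number of pairs $(\vartheta_i,z_i)$, $i=1,\dots,k$, are *companions* of $(\vartheta,z)$ if:

1. each has the law of $(\vartheta,z)$;
2. the law of each $(\vartheta,\vartheta_i)$ is a mixture of laws of independent, identically distributed pairs;
3. $\vartheta_1,\dots,\vartheta_k$ are conditionally independent given $\vartheta$.

We take $(y,w)$ independent of all these variables. For each $\vartheta$, let $\mathcal G(\vartheta)$ be a set of unit vectors, partitioned into $N_0$ labelled *types*, with $N_0$ fixed. The choices below are measurable for the completed $\sigma$-fields, by the standard projection and selection theorems.

**Lemma A.1.** *Suppose that, with substantial probability, a convex program has a solution whose direction lies in $\mathcal G(\vartheta)$. There is a function $\mathsf b$, taking unit vector values, such that the following holds with substantial probability.*

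*The vectors $b=\mathsf b(y,w,\vartheta,z)$ and $b_i=\mathsf b(y,w,\vartheta_i,z_i)$ lie in $\mathcal G(\vartheta)$ and $\mathcal G(\vartheta_i)$, and all have the same type. With $m=\langle\beta,b\rangle$, there are numbers $|A|\le C$ and $0<\nu\le C$ such that*

$$A^2-2A\nu m+\nu^2\le1+o(1).\tag{10}$$

*For each $i$, writing $(\beta',z',b')=(\beta(\vartheta_i),z_i,b_i)$ and $m'=\langle\beta',b'\rangle$,*

$$\frac{\langle z-z',b'\rangle}{\sqrt n}+\frac\nu2\|b-b'\|^2\le A\langle\beta'-\beta,b'\rangle+C(m-m')^2+o(1),\tag{11}$$

$$\frac{\langle z-z',b'\rangle}{\sqrt n}\le\big(|A|+C|m-m'|+C\|\beta-\beta'\|\big)\,|\langle\beta'-\beta,b'\rangle|+C\sqrt{\omega/n}.\tag{12}$$

*The constant $C$ depends only on a lower bound for $\sigma$.*

**Proof.** *Step 1: separation.* Let $V=\inf_bQ(Xb,b;y)$, and suppose that a solution exists. We claim that zero is not interior to the convex set $\{Xb-u:Q(u,b;y)\le V\}$.

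By the definition of a solution, some $(u_1,b_1)$ has $Q<V$. If zero were interior, a negative multiple of $Xb_1-u_1$ would lie in the set. A convex combination would then have $u=Xb$ and $Q<V$, which is impossible. Consequently some unit vector $g$ satisfies $g^T(Xb-u)\ge0$ on $\{Q\le V\}$.

*Step 2: choice of a level set.* Let $P_0$ be the probability in the hypothesis. Call $(y,\vartheta)$ *good* if the corresponding conditional probability is at least $P_0/2$. Good pairs have probability at least $P_0/2$.

For a good pair, choose a type $T(y,\vartheta)$ such that a solution with direction of that type exists with conditional probability at least $P_0/(2N_0)$. Let $t(y,\vartheta)$ be a conditional median of $V$ given this event. Let $\mathcal K(y,\vartheta)$ consist of the pairs with $\|b\|=1$ in the convex cone generated by $\{Q\le t(y,\vartheta)\}$. Let $\mathcal K_0(y,\vartheta)$ be the subset in which $b\in\mathcal G(\vartheta)$ has type $T(y,\vartheta)$.

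Suppose that a solution of the chosen type exists. If $V\le t$, the event on the left of (8) occurs for $\mathcal K_0$. If $V\ge t$, Step 1 shows that the event on the left of (9) occurs for $\mathcal K$. Each case has conditional probability at least $P_0/(4N_0)=e^{-o(\omega)}$. Gaussian concentration now gives

$$F^+(\mathcal K_0)<3\sqrt\omega,\qquad F^-(\mathcal K)>-3\sqrt\omega,\tag{13}$$

except with conditional probability at most $2e^{-\omega}$.

Choose $(u,b)$ witnessing the first inequality and $g$ witnessing the second, as functions of $(y,w,\vartheta,z)$. This defines $\mathsf b$, which is set to a fixed unit vector in all other cases.

*Step 3: ordering the companions.* Write $\vartheta_i\preceq\vartheta$ if both are good with $y$, their chosen types agree, and $t(y,\vartheta_i)\le t(y,\vartheta)$. In that case $\mathcal K_0(y,\vartheta_i)\subset\mathcal K(y,\vartheta)$. We show that this happens for all $i$ with substantial probability.

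Every finite measure $\Lambda$ on the line satisfies $\Lambda\{t:\Lambda(-\infty,t]\le x\}\le x$. Let $\Xi$ be the mixing variable in property 2. Apply this fact for each type, conditionally on $(y,\Xi)$, to get

$$P\{(y,\vartheta)\text{ is good and }P(\vartheta_i\preceq\vartheta\mid y,\Xi,\vartheta)\le x\}\le N_0x .$$

By Markov's inequality, conditionally on $(y,\vartheta)$,

$$P\{(y,\vartheta)\text{ is good and }P(\vartheta_i\preceq\vartheta\mid y,\vartheta)\le x/2\}\le2N_0x .$$

Take $x=P_0/(8kN_0)$. By property 3, the probability that $\vartheta_i\preceq\vartheta$ for all $i$ is at least $(P_0/4)(x/2)^k$, which is substantial.

*Step 4: elimination of $u$.* We work on this event and discard negligible events. By property 1, the first inequality in (13) holds for each companion. We may also assume that $|z^T\beta|/\|\beta\|\le\sqrt\omega$, and likewise for the companions. Replacing $z^TD_\beta b$ by $z^Tb$ then costs at most $\sqrt\omega\|b\|$. Put

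$$e_1=-g^Ty/\sqrt n,\qquad e_2=g^Tw/\sqrt n,\qquad \Phi_\beta(x)=e_2\|D_\beta x\|-e_1\langle\beta,x\rangle .$$

The first inequality in (13) yields

$$\sqrt n\,\Phi_\beta(b)-z^Tb-g^Tu\le4\sqrt\omega,\qquad \sqrt n\,\Phi_{\beta'}(b')-z'^Tb'-g^Tu'\le4\sqrt\omega .$$

Let $(u_\alpha,b_\alpha)=(1-\alpha)(u,b)+\alpha(u',b')$, with $\alpha\in(0,1/4]$ or $\alpha=1$. This point lies in the cone, and $0<\|b_\alpha\|\le1$. The second inequality in (13) and homogeneity give

$$\sqrt n\,\Phi_\beta(b_\alpha)-z^Tb_\alpha-g^Tu_\alpha\ge-4\sqrt\omega .$$

Subtracting, we obtain

$$\alpha\frac{\langle z-z',b'\rangle}{\sqrt n}\le\Phi_\beta(b_\alpha)-(1-\alpha)\Phi_\beta(b)-\alpha\Phi_{\beta'}(b')+C\sqrt{\omega/n}.\tag{14}$$

The operator norm bound for the Gaussian matrix $(y,w)$ gives $e_1^2+e_2^2\le1+o(1)$.

To bound $e_2$ from below, let $\tilde w$ be an independent copy of $w$. Let $(\tilde u,\tilde b)$ be the point selected at $(y,\tilde w,\vartheta,z)$. The two inequalities in (13) give

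$$\|D_\beta\tilde b\|\,g^T(w-\tilde w)\ge-6\sqrt\omega .$$

Here $\|D_\beta\tilde b\|\ge\sigma$. Also $|g^T\tilde w|\le\sqrt\omega$ outside a negligible event, since $g$ is independent of $\tilde w$. Thus $e_2\ge-C\sqrt{\omega/n}$. Increasing $e_2$ by $O(\sqrt{\omega/n})$, we may assume $e_2>0$, while retaining (14) and the bound on $e_1^2+e_2^2$.

*Step 5: expansion.* Put

$$r=\sqrt{1-m^2},\quad r'=\sqrt{1-m'^2},\quad \nu=e_2/r,\quad A=e_1+\nu m .$$

Both $r$ and $r'$ are at least $\sigma$. Since $e_1^2+e_2^2=A^2-2A\nu m+\nu^2$, we have (10).

The inequality $\|x+h\|\le\|x\|+\langle x,h\rangle/\|x\|+\|h\|^2/(2\|x\|)$, used at $x=D_\beta b$, gives

$$\Phi_\beta(b_\alpha)-(1-\alpha)\Phi_\beta(b)\le\alpha\{\nu\langle b,b'\rangle-A\langle\beta,b'\rangle\}+C\alpha^2 .$$

Moreover, $\Phi_{\beta'}(b')=\nu(rr'+mm')-Am'$, and

$$rr'+mm'=1-\tfrac12(r-r')^2-\tfrac12(m-m')^2\ge1-C(m-m')^2 .$$

Insert these bounds in (14), use $\langle b,b'\rangle=1-\|b-b'\|^2/2$, and take $\alpha=(\omega/n)^{1/4}$. This proves (11).

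For $\alpha=1$, the main term on the right of (14) is $\phi(\langle\beta,b'\rangle)-\phi(m')$, where $\phi(x)=e_2\sqrt{1-x^2}-e_1x$. We have $\phi'(m)=-A$, and $\phi''$ is bounded on $[-\|\beta\|,\|\beta\|]$. The mean value theorem gives (12). ∎

### A.4 Relocating coefficients

Form $s$ disjoint blocks of $N=\lfloor p/s\rfloor$ coordinates. In the *block model*, a value $\mu_j>0$ is placed at a uniformly chosen position $o_j$ of block $j$, independently over $j$. All other entries of $\beta$ are zero. The element $\vartheta$ records the positions and any variables used to generate the values.

Let $I$ be a set of blocks with $|I|/s\to\pi_I>0$, on which the values are non-random and at most $M/\sqrt s$. We define the *relocation of $I$* as follows. For each $j\in I$, independently:

- choose $J_j$ uniformly among the positions of the $\lceil\log N\rceil$ largest entries of $z$ in block $j$;
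- choose $U_j$ uniformly in the block;
- move $\mu_j$ to position $J_j$, and exchange entries $J_j$ and $U_j$ of $z$.

Call the result $(\vartheta',z')$.

The position $J_j$ is uniform and independent of $\vartheta$. Given $J_j$ and the chosen rank, the exchange puts that rank at a uniform position and leaves the other ranks uniformly arranged. Hence $z'$ is standard normal and independent of the new positions and chosen ranks. This proves properties 1 and 2. Relocations of disjoint sets of blocks also satisfy property 3.

For a unit vector $b$, define

$$f_I=\frac{\sqrt s}{|I|}\sum_{j\in I}b_{o_j},\qquad q_I=\sum_{j\in I}\mu_jb_{o_j}.$$

**Lemma A.2.** *Assume B1 and fix $\zeta_1\in(0,1)$. In Lemma A.1, suppose that one companion is the relocation of $I$, and that the type determines $m$, $f_I$ and $q_I$ to within $\zeta_1$. After removal of a negligible event, we also have*

$$\pi_If_I\,(\delta^{-1/2}+\nu f_I)\le Aq_I+C\zeta_1,\tag{15}$$

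*where $C$ does not depend on $\zeta_1$.*

**Proof.** Let $x$ be a fixed unit vector. Let the positions $P_j$ be independent, each uniform on at least $\log N$ positions of block $j$. For weights $|a_j|\le C/\sqrt s$, the sum $\sum_ja_jx_{P_j}$ has mean $O((\log N)^{-1/2})$ by the Cauchy–Schwarz inequality. The squared ranges of its terms add up to $O(1/s)$. By Hoeffding's inequality, its absolute value exceeds $\zeta_1$ with probability at most $2e^{-c_0s}$.

This applies to $b$ and the positions $J_j$, conditionally on $(y,w,\vartheta,z)$. It also applies to $b'$ and either the $U_j$ or the $o_j$, conditionally on $(y,w,\vartheta',z')$.

Each of the $\lceil\log N\rceil$ largest among $N$ standard normal variables equals $\sqrt L+o(\sqrt L)$ in mean square, uniformly in the rank. Thus

$$\Big\{\sum_{j\in I}(z_{J_j}-z_{U_j}-\sqrt L)^2\Big\}^{1/2}$$

has mean $o(\sqrt n)$. Given the ranks and the $U_j$, it is a 2-Lipschitz function of $z$. It is therefore at most $\zeta_1\sqrt n$ outside a negligible event.

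Since $b$ and $b'$ have the same type, these bounds give

$$\frac{\langle z-z',b'\rangle}{\sqrt n}=\sum_{j\in I}\frac{(z_{J_j}-z_{U_j})(b'_{J_j}-b'_{U_j})}{\sqrt n}=\frac{\pi_If_I}{\sqrt\delta}+O(\zeta_1),$$

$$\langle\beta'-\beta,b'\rangle=\sum_{j\in I}\mu_j(b'_{J_j}-b'_{o_j})=q_I+O(\zeta_1).$$

By the Cauchy–Schwarz inequality, they also give

$$\|b-b'\|^2\ge\frac1{2|I|}\Big\{\sum_{j\in I}(b_{o_j}-b'_{o_j}+b'_{J_j}-b_{J_j})\Big\}^2=2\pi_If_I^2+O(\zeta_1).$$

Substitution in (11) proves (15). ∎

### A.5 Proof of Theorem 3.3

*Part (a).* Choose $(\theta,\lambda_2,c)$ feasible in (5) and within $\zeta/2$ of the infimum. With $\lambda_1=\theta/\sqrt s$, the constraint in (5) is the hypothesis of Theorem 3.2. Since $\tau\sqrt s\to0$, we have $\|\hat\beta-\eta(\beta)\|=o_P(1)$. The claim follows from B2.

*Part (b).* A uniformly random support is obtained by applying an independent random permutation to the block model. We condition on this permutation and absorb it into $Q$. Signs are absorbed by changing the signs of whole blocks. Replacing $Q(u,b;y)$ by $Q(-u,-b;y)$ reverses the solutions, so it suffices to treat solutions with $\langle\beta,b\rangle>0$.

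Take $\omega=s$ and $H^2=EB^2$. Let $\mathcal G(\vartheta)$ consist of the unit vectors with $m>0$ and

$$\operatorname{Err}(b)=\|\beta\|^2-m^2\le R(\delta')-\zeta .$$

If (b) fails, the hypothesis of Lemma A.1 holds along a subsequence for some sequence of programs.

Fix a small $h>0$, and choose $M\ge1$ with $EB^21\{B>M\}\le h^2$. Cut $(0,M]$ into finitely many intervals of length at most $h/M$, choosing all endpoints to avoid the atoms of $B$. Keep the intervals of positive probability. Denote their probabilities by $\pi_i$ and their left endpoints by $x_i$.

For each interval, use as a companion the relocation of the blocks with $\sqrt s\mu_j$ in that interval. Apply Lemmas A.1 and A.2, let $n\to\infty$ along the subsequence, and then let $\zeta_1\to0$. By compactness, there are numbers $A$, $\nu\ge0$, $m\ge0$, $f_i$ and $q_i$ such that

$$H^2-m^2\le R(\delta')-\zeta,\qquad A^2-2A\nu m+\nu^2\le1,\qquad \sum_i\pi_if_i^2\le1,$$

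$$m\le\sum_iq_i+h,\qquad \sum_i|q_i-\pi_ix_if_i|\le h/M,\qquad \pi_if_i(\delta^{-1/2}+\nu f_i)\le Aq_i .$$

Below, $C$ does not depend on $h$. Put $\nu_1=\nu+h/M>0$. The preceding inequalities imply

$$\sum_i\pi_i\big[f_i(\delta^{-1/2}+\nu_1f_i-Ax_i)\big]_+\le Ch/M.\tag{16}$$

Fix $\delta_1\in(\delta,\delta')$. Call interval $i$ *regular* if $f_i>0$ and $\delta_1^{-1/2}+\nu_1f_i\le Ax_i$. By (16), the sum of $\pi_if_i$ over the other intervals with $f_i>0$ is at most $Ch/M$. They therefore contribute at most $Ch$ to $\sum_i\pi_ix_if_i$.

Let $f=f_i$ when $B$ lies in a regular interval $i$, and let $f=0$ otherwise. Then

$$Ef^2\le1,\qquad E(Bf)\ge m-Ch .$$

Since $R(\delta')\le H^2$, we have $m\ge\sqrt\zeta$. For small $h$ there is thus a regular interval, and so $A>0$.

Set $\theta=1/(A\sqrt{\delta_1})$ and $e=\nu_1f/A$. Then $0\le e\le(B-\theta)_+$. Using $\sigma^2+H^2=1$, for small $h$ we get

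$$\sigma^2+E(B-e)^2=\frac{A^2-2A\nu_1E(Bf)+\nu_1^2Ef^2}{A^2}\le(1+Ch)\delta_1\theta^2<\delta'\theta^2 .$$

By continuity, there is $\lambda_2\ge0$ such that $\eta=\eta_{\theta,\lambda_2}(B)$ satisfies $E(B\eta)=E(Be)$. The value $\eta$ is the point of $[0,(B-\theta)_+]$ closest to $B/(1+\lambda_2)$. Comparing its squared distance with that of $e$ gives $E\eta^2\le Ee^2$. Hence $(\theta,\lambda_2)$ is feasible in (5) at $\delta'$, and

$$R(\delta')\le H^2-\frac{\{E(Be)\}^2}{Ee^2}\le H^2-(m-Ch)^2\le R(\delta')-\zeta+Ch .$$

This is a contradiction for small $h$. ∎

### A.6 Proof of Theorem 3.4

*Part (a).* Let $B$ equal $a$ or $a'=(2H^2-a^2)^{1/2}$ with equal probabilities. Vectors with $\lceil s/2\rceil$ entries $a/\sqrt s$ and $\lfloor s/2\rfloor$ entries $a'/\sqrt s$ belong to $\Theta$. By Theorem 3.3(b), it suffices to prove $R(\delta')>0$ for $\delta'<\delta_*$.

Otherwise there are feasible parameters along which $c\eta(a)\to a$ and $c\eta(a')\to a'$. Then eventually $\theta<a$, and $\eta(a')/a'-\eta(a)/a\to0$. Consequently

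$$E(B-\eta(B))^2=(1-\eta(a)/a)^2H^2+o(1)\ge\theta^2H^2/a^2+o(1).$$

Feasibility now gives $\sigma^2\le(\delta'a^2-H^2)_+$, contrary to $\delta'<\delta_*$.

*Part (b).* The number $\theta_*=v_*/\sqrt\delta$ solves $\sigma^2+\theta^2H^2/a^2=\delta\theta^2$. The condition $\delta>\delta_*$ gives $\theta_*<a$. Take $\theta$ slightly above $\theta_*$, and then take $\lambda_2/(1+\lambda_2)$ slightly above $\theta/a$, so that

$$\sigma^2+\Big(\frac{\lambda_2}{1+\lambda_2}\Big)^2H^2<\delta\theta^2<(1+\zeta)v_*^2 .$$

With $a_1=\theta(1+\lambda_2)/\lambda_2<a$, we have $c\eta(x)=x$ for $|x|\ge a_1/\sqrt s$. Thus Theorem 3.2 applies to every sequence in $\Theta$, after enlarging the support to size $s$ if necessary, and $n\tau^2\le\delta\theta^2$.

The error $|c\eta(\beta_j+\tau Z_j)-\beta_j|$ is at most $\tau|Z_j|$ when $|Z_j|\le(a-a_1)/(\tau\sqrt s)$. It is always at most $c\tau|Z_j|$. Since $\tau\sqrt s\to0$, the remaining coordinates contribute $o_P(\tau^2s)$ to the squared error. Hence $\|c\hat\beta-\beta\|^2\le(1+o_P(1))\tau^2s$.

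*Part (c).* We use the block model with random values. Let $p_T$ be the standard normal probability of $[-T,T]$. Choose $\pi_I>0$ small and $T$ large so that

$$p_T\sqrt{1-\pi_I}>\sqrt{1-\zeta}.\tag{17}$$

Give the value $a/\sqrt s$ to a set $I$ of $\lfloor\pi_Is\rfloor$ blocks. Give the other $s_2=s-|I|$ blocks the values

$$\mu(\xi)=H_2\frac{M\mathbf 1+\psi(\xi)}{\|M\mathbf 1+\psi(\xi)\|},\qquad H_2^2=H^2-|I|a^2/s .$$

Here $\xi\sim N(0,I_{s_2})$, and $\psi$ clips each coordinate to $[-T,T]$. Since $H>a$, a sufficiently large constant $M$ ensures that $\beta\in\Theta$. Also $\|\beta\|=H$.

Put $\rho^2=(1-\zeta)v_*^2s/n$. Let $\mathcal G(\vartheta)$ consist of the unit vectors with $m>0$ and $H^2-m^2\le\rho^2$. Take $\omega=s/\sqrt n$, which tends to infinity because $s/L\to\infty$. It suffices to show that the hypothesis of Lemma A.1 cannot hold along any subsequence. Suppose that it does.

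The first companion is the relocation of $I$. For the second, choose $\alpha$ with $n^{-1/4}\ll\alpha\ll\sqrt{s/n}$. Let $z_*$ contain the entries of $z$ at the occupied positions of the other $s_2$ blocks. Set

$$\xi'=\xi\cos\alpha+z_*\sin\alpha,\qquad z'_*=z_*\cos\alpha-\xi\sin\alpha,$$

and leave all positions and all other entries of $z$ unchanged. Property 1 holds by rotation invariance. Property 2 holds because $\xi$ and $\xi'$ are jointly Gaussian with positive correlation. Property 3 holds because the two companions use different blocks of $z$.

We first bound $A$. On $\mathcal G(\vartheta)$ we have $\|b-\beta/H\|=o(1)$. Thus $m\to H$, $f_I\to a/H$ and $q_I\to\pi_Ia^2/H$. Inequalities (15) and (10) become

$$AH-\nu\ge\frac{H}{a\sqrt\delta}-C\zeta_1,\qquad A^2\sigma^2+(AH-\nu)^2\le1+o(1).$$

It follows that

$$|A|\le1/v_*+C\zeta_1.\tag{18}$$

We now use the second companion. Put $x=H_2/\|M\mathbf 1+\psi(\xi')\|$, which is of order $s^{-1/2}$. Integration by parts gives $E\xi_j\psi(\xi_j)=p_T$. Outside a negligible event, we therefore have

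$$\|\xi'\|,\|z'_*\|\le2\sqrt s,\qquad \|\xi'-\xi\|\le(1+\zeta_1)\alpha\sqrt{s_2},\qquad \langle\xi',\mu(\xi')\rangle\ge xs_2(p_T-\zeta_1).$$

The function $\psi$ is 1-Lipschitz. Normalizing two vectors multiplies their distance by at most the reciprocal of the smaller norm. Hence

$$\|\beta'-\beta\|\le(1+2\zeta_1)\,x\alpha\sqrt{s_2}=o(\rho).$$

Write $b'=(m'/H^2)\beta'+h'$, where $h'\perp\beta'$ and $\|h'\|\le\rho/H$. Since $z_*-z'_*=\xi'\sin\alpha-(1-\cos\alpha)z'_*$, for large $n$ we have

$$\langle z-z',b'\rangle\ge\alpha xs_2(p_T-2\zeta_1)/H .$$

Since $\|\beta'\|=\|\beta\|$, we also have

$$|\langle\beta'-\beta,b'\rangle|\le\frac{\|\beta'-\beta\|^2}{2H}+\frac{\|\beta'-\beta\|\rho}{H}\le(1+3\zeta_1)\,x\alpha\sqrt{s_2}\,\rho/H .$$

Insert these two bounds and (18) in (12). The remainder $\sqrt{\omega/n}$ is $o(\alpha\sqrt{s/n})$. Dividing by $x\alpha\sqrt{s_2s/n}/H$ and letting $n\to\infty$ gives

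$$p_T\sqrt{1-\pi_I}\le\sqrt{1-\zeta}+C\zeta_1 .$$

For small $\zeta_1$, this contradicts (17).

Solutions with $m<0$ are handled by reversing $Q$, as before. The probability in (c) therefore tends to zero on average over the random $\beta$, and hence for some sequence in $\Theta$. ∎
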